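# In every nonreflexive Banach space, the out-of-set subgradients of a convex perturbed distance function can all miss the target set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Li and Yao estimated the subdifferentials of the perturbed distance function $d_S^J$ at out-of-set points by those of $J+\delta_S$. Their estimates either use exact projections or contain an error term. We show that every nonreflexive Banach space, with its given norm, carries convex data $S\ne X$ and $J$ such that $d_S^J$ is continuously differentiable off $S$, and none of its derivatives there is a limiting subgradient of $J+\delta_S$ at any point. One can take $J=0$, or take a half-space $S$ and a smooth $J$ with arbitrarily small Lipschitz constant. The existence of such convex data characterizes nonreflexivity. Given $\kappa>1$, one can also arrange that two points whose distances to $S$ differ by a factor greater than $\kappa$ never share a subgradient. For convex $S$ and $J=0$, the value $\kappa=1$ is attained in $c_0$ and $\ell_1$, but is impossible for a dense set of equivalent norms on every separable space.

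## 1. Introduction

Consider a real Banach space $X$, a nonempty closed set $S\subset X$ and a lower semicontinuous (lsc) function $J:S\to\mathbb R$. Baranger's perturbed optimization problem [1] at a point $x\in X$ is
$$\min_{w\in S}\{\|x-w\|+J(w)\}.\tag{1.1}$$
Its value is the perturbed distance function
$$d_S^J(x):=\inf_{w\in S}\{\|x-w\|+J(w)\},\tag{1.2}$$
which for $J=0$ is the usual distance $d_S$. We write $P_S^J(x)$ for the set of solutions of (1.1), $P^J_{S,\eta}(x)$ for the set of its $\eta$-approximate solutions, and $S_0$ for the set of points of $S$ at which $d_S^J=J$.

Limiting subgradients of $d_S$ were studied by Mordukhovich and Nam [2] (see also [3]), and Fréchet and proximal subgradients of $d_S^J$ on $S_0$ by Wang, Li and Xu [4]. For $x\notin S_0$, Meng, Li and Yao [5, Section 4] proved three estimates, of which we recall the parts that concern us. If $w\in P_S^J(x)$, then subgradients persist all the way to the target:
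$$\hat\partial d_S^J(x)\subset\hat\partial d_S^J(tw+(1-t)x)\quad\text{for each }t\in(0,1].\tag{1.3}$$
If $J$ is continuous and (1.1) is well-posed in the sense of Mordukhovich, then
$$\partial d_S^J(x)\subset\bigcup_{w\in P_S^J(x)}\partial(J+\delta_S)(w).\tag{1.4}$$
If $J$ is uniformly continuous, then, with no assumption on solutions,
$$\hat\partial d_S^J(x)\subset\bigcap_{\eta>0}\ \bigcup_{w\in P^J_{S,\eta}(x)}\hat\partial_\eta(J+\delta_S)(w).\tag{1.5}$$
Subdifferentials of more general infimal convolutions were later studied in [6–8].

We ask whether the error term in (1.5) is necessary. The weakest exact substitute allows $w$ to be anywhere in $S$:
$$\hat\partial d_S^J(x)\subset\bigcup_{w\in S}\partial(J+\delta_S)(w).\tag{1.6}$$
The closest earlier examples that we know are the antiproximinal sets, in which no outside point has a nearest point. By James's theorem [9], every nonreflexive space contains an antiproximinal hyperplane. Edelstein and Thompson [10] found a bounded antiproximinal convex body in $c_0$; see [11] for a survey. Antiproximinality, however, does not refute (1.6). For a hyperplane, every subgradient of $d_S$ is a normal to $S$ at every point of $S$.

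We prove that in every nonreflexive Banach space there are smooth convex data for which (1.6) fails at *every* out-of-set point, with a single Fréchet derivative on the left-hand side (Theorem 3.1). The norm is not changed. Moreover, for a prescribed $\kappa>1$, each subgradient is confined to a layer $\{r\le d_S\le\kappa r\}$, in contrast with (1.3). This gives a characterization of reflexivity (Corollary 3.1). It also gives a convex body that shares no support functional with any of its outer parallel bodies (Corollary 3.2). The main tool is a version of the James–Pryce construction that works for an infinite-dimensional cone of functionals at once.

Section 4 shows where these conclusions stop. For convex $S$ and $J=0$, the value $\kappa=1$ is possible in some nonreflexive spaces and impossible in others. For nonconvex data with Lipschitz constant less than $1$, (1.6) holds without exception exactly in the reflexive Kadec–Klee spaces.

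## 2. Preliminaries

The closed unit balls of $X$ and $X^*$ are denoted by $B$ and $B^*$, and the convex hull by $\operatorname{co}$. The function $J+\delta_S$ equals $J$ on $S$ and $+\infty$ elsewhere. We use the following notions from [3].

**Definition 2.1.** Let $f:X\to\mathbb R\cup\{+\infty\}$ be lsc and finite at $\bar x$, and let $\varepsilon\ge0$.

(a) The set $\hat\partial_\varepsilon f(\bar x)$ consists of all $x^*\in X^*$ such that
$$\liminf_{x\to\bar x}\frac{f(x)-f(\bar x)-\langle x^*,x-\bar x\rangle}{\|x-\bar x\|}\ge-\varepsilon .$$
The Fréchet subdifferential is $\hat\partial f(\bar x):=\hat\partial_0f(\bar x)$.

(b) The limiting subdifferential $\partial f(\bar x)$ consists of the weak\* limits of sequences $x_k^*\in\hat\partial_{\varepsilon_k}f(x_k)$ with $\varepsilon_k\downarrow0$, $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$. The limiting normal cone is $N(w;S):=\partial\delta_S(w)$.

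**Remark 2.1.** If $f$ is convex, then $x^*\in\hat\partial_\varepsilon f(\bar x)$ if and only if
$$\langle x^*,x-\bar x\rangle\le f(x)-f(\bar x)+\varepsilon\|x-\bar x\|\quad\text{for each }x\in X.\tag{2.1}$$
In this case $\hat\partial f$ and $\partial f$ both equal the subdifferential of convex analysis.

**Definition 2.2.** A pair $(S,J)$ is *admissible* if $S\neq X$ is nonempty and closed and $J$ is Lipschitz on $S$ with a constant $L<1$. It is *convex* if $S$ and $J$ are convex.

For an admissible pair, $d_S^J$ is finite and nonexpansive, and $S_0=S$. If the pair is also convex, then $d_S^J$ is convex. A sequence $\{w_k\}\subset S$ is *minimizing at $x$* if $\|x-w_k\|+J(w_k)\to d_S^J(x)$. The next lemma collects standard facts; compare [5,12].

**Lemma 2.1.** *Let $(S,J)$ be admissible, let $\{w_k\}$ be minimizing at $x\in X$, and put $z_k:=x-w_k$.*

(i) *We have $\limsup_k\|z_k\|\le\frac{1+L}{1-L}\,d_S(x)$.*

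(ii) *If $x^*\in\hat\partial d_S^J(x)$, then $\|x^*\|\le1$ and $\|z_k\|-\langle x^*,z_k\rangle\to0$. In particular, $\|x^*\|=1$ if $x\notin S$.*

(iii) *If the pair is convex and $x^*\in\partial d_S^J(x)$, then*
$$\lim_k\big(\langle x^*,w_k\rangle-J(w_k)\big)=\sup_S(x^*-J)=\langle x^*,x\rangle-d_S^J(x).$$

(iv) *If $w\in P_S^J(x)$, then $\hat\partial d_S^J(x)\subset\hat\partial(J+\delta_S)(w)$.*

**Proof.** Put $\sigma_k:=\|z_k\|+J(w_k)-d_S^J(x)$, so that $0\le\sigma_k\to0$.

(i) For each $w\in S$,
$$\|z_k\|\le\|x-w\|+L(\|x-w\|+\|z_k\|)+\sigma_k .$$
Rearrange and take the infimum over $w$.

(ii) Nonexpansiveness gives $\|x^*\|\le1$. Let $t_k:=\sqrt{\sigma_k}+1/k$. Since $\{z_k\}$ is bounded, for large $k$ we have
$$-t_k\langle x^*,z_k\rangle-o(t_k)\le d_S^J(x-t_kz_k)-d_S^J(x)\le\sigma_k-t_k\|z_k\|.$$
Division by $t_k$ gives the assertion.

(iii) Since $J=d_S^J$ on $S$, the subgradient inequality gives $\sup_S(x^*-J)\le\langle x^*,x\rangle-d_S^J(x)$. Now apply (ii) to the identity
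$$\langle x^*,w_k\rangle-J(w_k)=\langle x^*,x\rangle-d_S^J(x)-\sigma_k+\|z_k\|-\langle x^*,z_k\rangle .$$

(iv) This follows from the inequality $d_S^J(x+s-w)-d_S^J(x)\le J(s)-J(w)$, valid for each $s\in S$. $\square$

Nonreflexivity will enter only through the following theorem of James; see [13, Theorem 1.13.4].

**Proposition 2.1.** *If $X$ is not reflexive, then there are sequences $\{p_n\}\subset B^*$ and $\{x_i\}\subset B$ such that $\langle p_n,x_i\rangle\ge\frac12$ for $n\le i$ and $\langle p_n,x_i\rangle=0$ for $n>i$.*

## 3. Limiting subdifferentials in nonreflexive spaces

Let $\Delta$ be the set of sequences $\lambda=(\lambda_n)_{n\ge1}$ of nonnegative numbers with sum $1$. We first construct functionals for which the norm of a convex combination is almost determined by its initial coefficients.

Step 1 below is a device of Pryce [14], and the minimization over convex hulls of tails in Step 2 also comes from the proofs of James's theorem in [14,15]. Those proofs fix the weights and produce one functional that does not attain its norm. We need a single sequence that serves for a whole family of weights.

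**Lemma 3.1.** *Let $X$ be nonreflexive and let $\{\eta_n\}\subset(0,+\infty)$. There is a sequence $\{y_n^*\}\subset B^*$ such that, with $\Phi(\lambda):=\|\sum_n\lambda_ny_n^*\|$, the following hold.*

(a) *$\liminf_n\langle y_n^*,x\rangle\le0$ for each $x\in X$.*

(b) *$\Phi(\lambda)\ge1-\eta_1$ for each $\lambda\in\Delta$.*

(c) *$|\Phi(\lambda)-\Phi(\lambda')|\le\eta_n$ whenever $\lambda,\lambda'\in\Delta$ and $\lambda_i=\lambda_i'$ for all $i<n$.*

**Proof.** Take $\mathbf p=\{p_n\}$ and $\{x_i\}$ from Proposition 2.1. Let $Z$ be the norm closed linear span of $\{p_n\}$, which is separable. For a sequence $\mathbf q=\{q_n\}\subset B^*$, put
$$K(\mathbf q):=\Big\{g\in X^*\ \Big|\ \liminf_n\langle q_n,x\rangle\le\langle g,x\rangle\le\limsup_n\langle q_n,x\rangle\text{ for each }x\in X\Big\}.$$
This subset of $B^*$ is nonempty, because it contains the weak\* cluster points of $\mathbf q$. If $q_n'\in\operatorname{co}\{q_i\mid i\ge n\}$ for all large $n$, then $K(\mathbf q')\subset K(\mathbf q)$.

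*Step 1. There is a subsequence $\mathbf q$ of $\mathbf p$ such that, for each $\xi\in Z$, the number*
$$\phi(\xi):=\|\xi-g\|\tag{3.1}$$
*is the same for all $g\in K(\mathbf q)$.*

Let $\mathbf q'$ be any subsequence of $\mathbf p$, let $\xi\in Z$ and let $\eta>0$. Put $R:=\sup_{g\in K(\mathbf q')}\|\xi-g\|$. Choose $g_0\in K(\mathbf q')$ and $x\in B$ with $\langle\xi-g_0,x\rangle>R-\eta$. Take a subsequence $\mathbf q''$ along which $\langle q_n',x\rangle$ tends to its lower limit. Each $g\in K(\mathbf q'')$ satisfies $\langle g,x\rangle\le\langle g_0,x\rangle$, and hence
$$R-\eta<\|\xi-g\|\le R .$$
Apply this successively to all pairs $(\xi,\eta)$ with $\xi$ in a countable dense subset of $Z$ and $\eta\in\{1,\frac12,\frac13,\dots\}$. The diagonal subsequence has the required property on that dense subset, and so on $Z$. The function $\phi$ is convex and nonexpansive.

*Step 2. There are $r_n\in\operatorname{co}\{q_i\mid i\ge n\}$ such that, with $C_n$ the norm closed convex hull of $\{r_i\mid i\ge n\}$,*
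$$\omega_n(\xi,t):=\sup_{q,q'\in C_n}|\phi(\xi+tq)-\phi(\xi+tq')|\longrightarrow0\tag{3.2}$$
*uniformly on compact subsets of $Z\times[0,1]$.*

Let $\{(\xi_j,t_j)\}_{j\ge1}$ be dense in $Z\times[0,1]$, and put $\phi_j(q):=\phi(\xi_j+t_jq)$ and $r_n^0:=q_n$. Suppose that $\{r_n^{j-1}\}_n$ has been defined. Let $m_n$ be the infimum of $\phi_j$ on $\operatorname{co}\{r_i^{j-1}\mid i\ge n\}$. The sequence $\{m_n\}$ is nondecreasing and has a finite limit $m$. Choose $r_n^j$ in this convex hull with $\phi_j(r_n^j)\le m+1/n$. By convexity,
$$m_n\le\phi_j\le m+1/n\quad\text{on }\operatorname{co}\{r_i^j\mid i\ge n\}.$$

Set $r_n:=r_n^n$. For $n\ge j$, the set $C_n$ lies in the closure of $\operatorname{co}\{r_i^j\mid i\ge n\}$. Thus $\omega_n(\xi_j,t_j)\to0$ for each $j$. Since
$$|\omega_n(\xi,t)-\omega_n(\xi',t')|\le2\|\xi-\xi'\|+2|t-t'|,$$
the convergence holds everywhere and is uniform on compact sets.

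*Step 3. Choice of $\{y_n^*\}$.* By (3.2), we can choose inductively $k_1<k_2<\cdots$ and $g_n:=r_{k_n}$ so that
$$\omega_{k_n}\le\eta_n/2\quad\text{on }\operatorname{co}\{0,g_1,\dots,g_{n-1}\}\times[0,1].\tag{3.3}$$
Pick $g\in K(\{g_n\})\subset K(\mathbf q)\subset K(\mathbf p)$. By (3.1),
$$\Phi_0(\lambda):=\Big\|\sum_n\lambda_n(g_n-g)\Big\|=\phi\Big(\sum_n\lambda_ng_n\Big)\quad\text{for each }\lambda\in\Delta .$$
We can write $\sum_i\lambda_ig_i=\xi+tq$, where $\xi=\sum_{i<n}\lambda_ig_i$, $t=1-\sum_{i<n}\lambda_i$ and $q\in C_{k_n}$. Hence (3.3) shows that $\Phi_0$ satisfies (c) with $\eta_n/2$ in place of $\eta_n$.

Since $g\in K(\mathbf p)$, we have $\langle g,x_i\rangle=0$ for each $i$. Each $q\in\operatorname{co}\{p_n\}$ satisfies $\langle q,x_i\rangle\ge\frac12$ for large $i$, so $\|q-g\|\ge\frac12$. Therefore $M:=\sup_\Delta\Phi_0\in[\frac12,2]$.

Define $y_n^*:=(g_n-g)/M$. Then (c) holds and $\sup_\Delta\Phi=1$; in particular, $y_n^*\in B^*$. Assertion (b) follows from (c) with $n=1$, and (a) holds because $g\in K(\{g_n\})$. $\square$

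For the next three lemmas, let $X$ be nonreflexive, fix $\gamma\in(0,\frac1{10}]$, and take $\{y_n^*\}$ from Lemma 3.1 with $\eta_n:=\gamma4^{-n}/12$.

**Lemma 3.2.** *Let $x^*$ be a functional of norm one of the form*
$$x^*=t\sum_n2^{-n}\mu_ny_n^*\quad\text{with }t>0\text{ and each }\mu_n\in[\tfrac12,\tfrac32].\tag{3.4}$$
*If $\|z_k\|\to\rho>0$ and $\langle x^*,z_k\rangle\to\rho$, then*
$$\liminf_k\langle y_n^*,z_k\rangle\ge(1-\gamma)\rho\quad\text{for each }n.\tag{3.5}$$

**Proof.** We may assume that $\rho=1$. Every subsequence of $\{z_k\}$ has a further subsequence along which all the limits $\zeta_n:=\lim_k\langle y_n^*,z_k\rangle$ exist. It suffices to show that such limits satisfy $\zeta_n\ge1-\gamma$.

Define $\lambda\in\Delta$ by $\lambda_n:=2^{-n}\mu_n/\sum_i2^{-i}\mu_i$. Then $\lambda_n\ge2^{-n}/3$ and $\sum_n\lambda_ny_n^*=\Phi(\lambda)x^*$. By dominated convergence,
$$\sum_n\lambda_n\zeta_n=\Phi(\lambda)\qquad\text{and}\qquad\sum_n\lambda_n'\zeta_n\le\Phi(\lambda')\quad\text{for each }\lambda'\in\Delta .\tag{3.6}$$
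Moving the mass $2^{-n}/6$ between the coordinates $n$ and $n+1$ of $\lambda$, in either direction, gives an element of $\Delta$. So (3.6) and Lemma 3.1(c) yield
$$\frac{2^{-n}}6\,|\zeta_{n+1}-\zeta_n|\le\eta_n .$$
Consequently $\sum_n|\zeta_{n+1}-\zeta_n|\le\gamma/2$. Each $\zeta_n$ is therefore within $\gamma/2$ of the average $\sum_i\lambda_i\zeta_i=\Phi(\lambda)\ge1-\gamma/48$. $\square$

We now define the data. Let $\psi(t):=\sqrt{1+t^2}-1$, and put
$$u^*:=\sum_n2^{-n}y_n^*,\qquad h(x):=\gamma\sum_n2^{-n}\psi(\langle y_n^*,x\rangle).$$
We have $0\le\psi(t)\le|t|$, $|\psi'|\le1$ and $0<\psi''\le1$, and each higher derivative of $\psi$ is bounded. Thus $h$ is nonnegative, convex, $\gamma$-Lipschitz and of class $C^\infty$, and
$$h(w+q)\le h(w)+\langle h'(w),q\rangle+\tfrac\gamma2\|q\|^2\quad\text{for all }w,q\in X.\tag{3.7}$$
For $\alpha\in\{0,1\}$, define
$$F:=u^*+\alpha h,\qquad S:=\{w\in X\mid F(w)\le0\},\qquad J:=(1-\alpha)h|_S .\tag{3.8}$$
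By Lemma 3.1(b), there is $b\in B$ with $\langle u^*,b\rangle\ge1-\gamma$. Hence
$$F(y-tb)\le F(y)-t/2\quad\text{for each }y\in X\text{ and }t\ge0.\tag{3.9}$$
In particular, $F(-b)<0<F(b)$ and $F'$ vanishes nowhere. So $(S,J)$ is a convex admissible pair with Lipschitz constant at most $\gamma$. Lemmas 3.3 and 3.4 refer to this pair, for either value of $\alpha$.

**Lemma 3.3.** *Let $x\notin S$, let $\{w_k\}$ be minimizing at $x$, and suppose that $\|x-w_k\|\to\rho$. Then (3.5) holds for $z_k:=x-w_k$.*

**Proof.** Since $d_S^J$ is convex and continuous, there is $x^*\in\partial d_S^J(x)$. By Lemma 2.1(ii), $\|x^*\|=1$ and $\langle x^*,z_k\rangle\to\rho>0$. In view of Lemma 3.2, it is enough to verify (3.4).

The number $c:=\sup_S(x^*-J)$ is finite by Lemma 2.1(iii), and Slater's condition $F(-b)<0$ holds. By convex Lagrange duality, there is $t\ge0$ such that
$$\langle x^*,y\rangle-(1-\alpha)h(y)-tF(y)\le c\quad\text{for each }y\in X.$$
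Put $s:=1-\alpha+t\alpha$. Using $\psi\le|\cdot|$ and then homogeneity, we obtain
$$\langle x^*-tu^*,y\rangle\le s\gamma\sum_n2^{-n}|\langle y_n^*,y\rangle|\quad\text{for each }y\in X.$$
The right-hand side is the support function of the norm compact convex set $\{s\gamma\sum_n2^{-n}\nu_ny_n^*\mid|\nu_n|\le1\}$. Separation in the weak\* topology therefore gives
$$x^*=\sum_n2^{-n}(t+s\gamma\nu_n)y_n^*\quad\text{with each }|\nu_n|\le1 .$$
In particular, $1\le t+s\gamma$. If $\alpha=1$, then $s=t>0$. If $\alpha=0$, then $s=1$ and $t\ge1-\gamma$. In both cases $t>0$ and $s\gamma/t\le\frac12$, which proves (3.4). $\square$

**Lemma 3.4.** *Let $x\notin S$ and $x'\in X$ satisfy $\partial d_S^J(x)\cap\partial d_S^J(x')\ne\emptyset$. If $\{w_k\}$ and $\{w_k'\}$ are minimizing at $x$ and $x'$ respectively, then*
$$\lim_k\langle y_n^*,w_k-w_k'\rangle=0\quad\text{for each }n.$$

**Proof.** Let $x^*$ be a common subgradient, so that $\|x^*\|=1$, and let $c:=\sup_S(x^*-J)$. By Lemma 2.1, both sequences are bounded and $x^*-J$ tends to $c$ along both. Put
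$$m_k:=\tfrac12(w_k+w_k')\in S,\qquad\theta_k:=\tfrac12h(w_k)+\tfrac12h(w_k')-h(m_k)\ge0 .$$
If $\alpha=0$, then
$$c\ge\langle x^*,m_k\rangle-h(m_k)=c+\theta_k+o(1).$$
If $\alpha=1$, then $F(m_k)\le-\theta_k$. As $F$ is $2$-Lipschitz, $m_k+\frac12\theta_kB\subset S$, and so
$$c\ge\langle x^*,m_k\rangle+\tfrac12\theta_k=c+\tfrac12\theta_k+o(1).$$
In both cases $\theta_k\to0$.

All the numbers $\langle y_n^*,w_k\rangle$ and $\langle y_n^*,w_k'\rangle$ lie in one bounded interval, on which $\psi''\ge a$ for some $a>0$. Hence
$$\theta_k\ge\frac{\gamma a}8\sum_n2^{-n}\langle y_n^*,w_k-w_k'\rangle^2,$$
and the assertion follows. $\square$

We can now prove the main theorem.

**Theorem 3.1.** *Let $X$ be a nonreflexive Banach space, let $\kappa>1$ and let $L\in(0,1)$. There is a convex admissible pair $(S,J)$ of each of the types*

(A) *$J=0$, and $S$ has nonempty interior and $C^\infty$ boundary;*

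(B) *$S$ is a closed half-space, and $J$ is the restriction of a nonnegative, convex, $L$-Lipschitz function of class $C^\infty$ on $X$;*

*for which the following assertions hold.*

(i) *$d_S^J$ is continuously Fréchet differentiable on $X\setminus S$.*

(ii) *For all $x,x'\in X$,*
$$d_S(x)>\kappa\,d_S(x')\quad\Longrightarrow\quad\partial d_S^J(x)\cap\partial d_S^J(x')=\emptyset .\tag{3.10}$$

(iii) *For each $x\notin S$ and each $w\in S$,*
$$\partial d_S^J(x)\cap\partial(J+\delta_S)(w)=\emptyset .\tag{3.11}$$

**Proof.** Choose $0<\gamma\le\min\{L,\frac1{10}\}$ with $(1+\gamma)/(1-\gamma)^2\le\kappa$. The pair (3.8) is of type (A) for $\alpha=1$ and of type (B) for $\alpha=0$.

(i) Let $x\notin S$. Take $\{w_k\}$ minimizing at $x$ such that $z_k:=x-w_k$ satisfies $\|z_k\|\to\rho$. By Lemma 3.3 and Fatou's lemma, $\liminf_k\langle u^*,z_k\rangle\ge(1-\gamma)\rho$. Since $\|F'(w_k)-u^*\|\le\gamma$, for large $k$ we have
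$$\langle F'(w_k),z_k\rangle\ge(1-3\gamma)\|z_k\|.$$
Let $\|v\|\le d_S(x)/2$, and put
$$s_k:=\frac{\langle F'(w_k),v\rangle}{\langle F'(w_k),z_k\rangle},\qquad q_k:=v-s_kz_k .$$
Then $\langle F'(w_k),q_k\rangle=0$ and $|s_k|\,\|z_k\|\le2\|v\|$. Thus $|s_k|\le1$ and $\|q_k\|\le3\|v\|$. By (3.7) and (3.9), the points
$$w_k^\pm:=w_k\pm q_k-\gamma\|q_k\|^2b$$
belong to $S$. Moreover,
$$x\pm v-w_k^\pm=(1\pm s_k)z_k+\gamma\|q_k\|^2b$$
and
$$J(w_k^+)+J(w_k^-)\le2J(w_k)+(\gamma+2\gamma^2)\|q_k\|^2 .$$
It follows that
$$d_S^J(x+v)+d_S^J(x-v)\le2\big(\|z_k\|+J(w_k)\big)+9(3\gamma+2\gamma^2)\|v\|^2 .$$
Letting $k\to\infty$ gives
$$d_S^J(x+v)+d_S^J(x-v)-2d_S^J(x)\le3\|v\|^2 .$$
For a continuous convex function this implies Fréchet differentiability at $x$, and Fréchet differentiability on an open set implies continuity of the derivative [16, Chapters 1 and 2].

(ii) Suppose that $x$ and $x'$ have a common subgradient. We show that $d_S(x)\le\kappa d_S(x')$, and may assume that $x\notin S$. Take minimizing sequences $\{w_k\}$ at $x$ and $\{w_k'\}$ at $x'$ with $\|x-w_k\|\to\rho$ and $\|x'-w_k'\|\to\rho'$. For all $n$ and $k$,
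$$\langle y_n^*,x-x'\rangle=\langle y_n^*,x-w_k\rangle+\langle y_n^*,w_k-w_k'\rangle-\langle y_n^*,x'-w_k'\rangle .\tag{3.12}$$
Let $k\to\infty$. By Lemmas 3.3 and 3.4, and because $\|y_n^*\|\le1$,
$$\langle y_n^*,x-x'\rangle\ge(1-\gamma)\rho-\rho'\quad\text{for each }n.$$
Lemma 3.1(a), applied to $x-x'$, now gives $(1-\gamma)\rho\le\rho'$. Together with Lemma 2.1(i), this yields
$$d_S(x)\le\rho\le\frac{\rho'}{1-\gamma}\le\frac{1+\gamma}{(1-\gamma)^2}\,d_S(x')\le\kappa\,d_S(x').$$

(iii) Suppose that $x^*$ belongs to the intersection in (3.11). Then $\|x^*\|\le1$, so for all $y\in X$ and $s\in S$,
$$\|y-s\|+J(s)\ge\langle x^*,y-s\rangle+J(w)+\langle x^*,s-w\rangle=d_S^J(w)+\langle x^*,y-w\rangle .$$
Thus $x^*\in\partial d_S^J(w)$. This contradicts (ii), since $d_S(x)>0=d_S(w)$. $\square$

For convex admissible pairs, the estimates of [5] therefore obey an all-or-nothing law.

**Corollary 3.1.** *For a Banach space $X$, the following are equivalent.*

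(i) *$X$ is reflexive.*

(ii) *Estimate (1.4) holds for every convex admissible pair and every $x\notin S$.*

(iii) *For every nonempty closed convex set $S\ne X$, there are $x\notin S$ and $w\in S$ with $\partial d_S(x)\cap N(w;S)\ne\emptyset$.*

(iv) *For every convex admissible pair in which $S$ is a half-space, there are $x\notin S$ and $w\in S$ with $\partial d_S^J(x)\cap\partial(J+\delta_S)(w)\ne\emptyset$.*

**Proof.** For a convex admissible pair, minimizing sequences are bounded and $\|x-\cdot\|+J+\delta_S$ is weakly lsc. So (i) gives $P_S^J(x)\ne\emptyset$, and (ii) follows from Lemma 2.1(iv). Since $\partial d_S^J(x)\ne\emptyset$, (ii) implies (iii) and (iv). Each of these implies (i) by Theorem 3.1. $\square$

The case $J=0$ can be stated without subdifferentials. Write $S_r:=\{x\in X\mid d_S(x)\le r\}$ for $r\ge0$.

**Corollary 3.2.** *Let $X$ be nonreflexive and let $\kappa>1$. There is a closed convex set $S\neq X$ with nonempty interior such that, whenever $r>\kappa r'\ge0$, no nonzero element of $X^*$ attains its supremum on both $S_r$ and $S_{r'}$.*

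**Proof.** Take $S$ of type (A) from Theorem 3.1. Suppose that $\|x^*\|=1$ and that $x^*$ attains its supremum over $S_r$ at $x$. Put $c:=\sup_Sx^*$. Since $S+rB\subset S_r$, we have $\langle x^*,x\rangle\ge c+r$. Also $d_S\ge x^*-c$ on $X$. Hence $d_S(x)=r=\langle x^*,x\rangle-c$, and so $x^*\in\partial d_S(x)$. The same argument applies to $r'$, and (3.10) gives the conclusion. $\square$

**Remark 3.1.** (a) For the pairs in Theorem 3.1, the points $w$ supplied by (1.5) leave every weakly compact set as $\eta\downarrow0$. Otherwise the derivative $x^*$ at some $x\notin S$ would belong to $\hat\partial_{\varepsilon_k}(J+\delta_S)(w_k)$, with $\varepsilon_k\downarrow0$ and $w_k\to w$ weakly. Passing to the limit in (2.1) would give $x^*\in\partial(J+\delta_S)(w)$, contrary to (3.11).

(b) A set of type (A) cannot in general be chosen bounded. Suppose that $X$ has the Radon–Nikodým property and $S$ is nonempty, closed, bounded and convex. The functionals attaining their suprema on $S$ form a residual set, and so do those attaining their suprema on $B$ [16, Chapter 5]. Thus some $x^*$ of norm one attains both, say at $w\in S$ and $u\in B$. Then $w+u\notin S$ and $x^*\in\partial d_S(w+u)\cap N(w;S)$.

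## 4. Subdifferentials for special norms

We first examine the restriction $\kappa>1$. In two classical spaces it can be removed, and more is true.

**Example 4.1.** Let $X=c_0$ with $\langle y_n^*,x\rangle:=x(n)$, or let $X=\ell_1$ with $\langle y_n^*,x\rangle:=\sum_{i\ge n}x(i)$. In both cases $\{y_n^*\}$ is weak\* null and separates points, and $\Phi=1$ on $\Delta$. So Lemma 3.1(a)–(c) hold with $\eta_n=0$, and the proof of Lemma 3.2 gives $\lim_k\langle y_n^*,z_k\rangle=\rho$ in place of (3.5).

Consider either pair (3.8). If $d_S^J$ has the same derivative at $x,x'\notin S$, then (3.12) gives $\langle y_n^*,x-x'\rangle=\rho-\rho'$ for each $n$. Letting $n\to\infty$, we get $\rho=\rho'$, and then $x=x'$. Hence the derivative of $d_S^J$ is injective on $X\setminus S$. In particular, $d_S^J$ is strictly convex on each segment outside $S$, and (3.10) holds with $\kappa=1$.

The next theorem shows that Theorem 3.1 is nevertheless false for $\kappa=1$ and type (A), even if all smoothness requirements are dropped.

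**Theorem 4.1.** *Let $(X,|\cdot|)$ be a separable Banach space and let $\varepsilon>0$. There is a norm $\|\cdot\|$ with $\|\cdot\|\le|\cdot|\le(1+\varepsilon)\|\cdot\|$ that has the following property. For every nonempty closed convex set $S\ne X$, there are $x,x'\notin S$ such that*
$$d_S(x)\ne d_S(x')\quad\text{and}\quad\partial d_S(x)\cap\partial d_S(x')\ne\emptyset,\tag{4.1}$$
*where $d_S$ is computed in $\|\cdot\|$.*

**Proof.** Let $B_0$ and $d_S^0$ denote the unit ball and the distance for $|\cdot|$. Choose a dense sequence $\{a_j\}\subset X$ and numbers $\beta_j>0$ with $\sum_j\beta_j\le\frac12$ and $\sum_j\beta_j|a_j|\le\varepsilon$. On the compact space $T:=[-1,1]^{\mathbb N}$, define the continuous maps
$$y(\tau):=\sum_j\beta_j\tau_ja_j,\qquad s(\tau):=1-\sum_j\beta_j|\tau_j|\in[\tfrac12,1].$$
The set $D:=\bigcup_{\tau\in T}\big(y(\tau)+s(\tau)B_0\big)$ is closed and symmetric. It is convex because $y$ is affine and $s$ is concave, and $B_0\subset D\subset(1+\varepsilon)B_0$. Let $\|\cdot\|$ be the norm with unit ball $D$. Its dual norm is
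$$\begin{aligned}\|x^*\|&=\max_{\tau\in T}\big\{\langle x^*,y(\tau)\rangle+s(\tau)|x^*|\big\}\\&=\Big(1-\sum_j\beta_j\Big)|x^*|+\sum_j\beta_j\max\{|x^*|,|\langle x^*,a_j\rangle|\}.\end{aligned}\tag{4.2}$$
Both terms on the last line are weak\* lsc, and their sum is constant on the sphere $\{\|x^*\|=1\}$. Hence $x^*\mapsto|x^*|$ is weak\* continuous on that sphere.

Fix $S$. By compactness of $T$, for each $r>0$ we have
$$d_S(x)\le r\iff d_S^0(x-ry(\tau))\le rs(\tau)\ \text{ for some }\tau\in T.\tag{4.3}$$

Choose a segment $I\subset X\setminus S$ on which $d_S$ is not constant, and put $G:=\bigcup_{x\in I}\partial d_S(x)$. This set lies in the dual unit sphere. It is weak\* connected, because $\partial d_S$ is norm-to-weak\* upper semicontinuous with nonempty convex values [16, Chapter 2]. If $G$ is a singleton, then (4.1) holds.

Otherwise take distinct $p,q\in G$. They are either linearly independent or opposite. So the open set
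$$\{a\in X\mid\langle p,a\rangle>|p|,\ \langle q,a\rangle<|q|\}$$
is nonempty and contains some $a_j$. By connectedness, there are $x\in I$ and $x^*\in\partial d_S(x)$ with
$$\langle x^*,a_j\rangle=|x^*|.\tag{4.4}$$

Put $r:=d_S(x)$ and $c:=\sup_Sx^*$. By Lemma 2.1(iii), $\langle x^*,x\rangle=c+r$. Take $\tau$ as in (4.3). Then
$$\langle x^*,x-ry(\tau)\rangle\le c+rs(\tau)|x^*|,$$
that is, $\langle x^*,y(\tau)\rangle+s(\tau)|x^*|\ge1$. Thus $\tau$ attains the maximum in (4.2).

By (4.4), the $j$th coordinate contributes $\beta_j|x^*|(\tau_j-|\tau_j|)$ to the maximized expression. So $\tau_j\ge0$, and replacing $\tau_j$ by a different number in $[0,1]$ gives another maximizer $\tau'$ with $s(\tau')\ne s(\tau)$. Define
$$r':=rs(\tau)/s(\tau'),\qquad x':=x-ry(\tau)+r'y(\tau').$$
Then $0<r'\ne r$, and $d_S(x')\le r'$ by (4.3). On the other hand,
$$\langle x^*,x'\rangle=c+r-r\big(1-s(\tau)|x^*|\big)+r'\big(1-s(\tau')|x^*|\big)=c+r'.$$
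Since $d_S\ge x^*-c$ on $X$, we conclude that $d_S(x')=r'$ and $x^*\in\partial d_S(x')$. This proves (4.1). $\square$

Finally we drop convexity and determine when (1.6) holds without exception. Recall that $X$ has the Kadec–Klee property if $z_k\to z$ weakly and $\|z_k\|\to\|z\|$ together imply $z_k\to z$ in norm. Condition (i) below is that of the Lau–Konjagin theorem on nearest points, and the proof of (i)$\Rightarrow$(ii) is the argument of Borwein and Fitzpatrick [12]. What is added is that the weak statement (iii) already forces (i).

**Theorem 4.2.** *For a Banach space $X$, the following are equivalent.*

(i) *$X$ is reflexive and has the Kadec–Klee property.*

(ii) *$\hat\partial d_S^J(x)\subset\bigcup_{w\in P_S^J(x)}\hat\partial(J+\delta_S)(w)$ for every admissible pair and every $x\notin S$.*

(iii) *$\hat\partial d_S(x)\subset\bigcup_{w\in S}N(w;S)$ for every nonempty closed set $S$ and every $x\notin S$.*

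**Proof.** Assume (i), and let $x^*\in\hat\partial d_S^J(x)$. Take $\{w_k\}$ minimizing at $x$ such that $x-w_k$ converges weakly to some $z$. By Lemma 2.1(ii),
$$\|z\|\ge\langle x^*,z\rangle=\lim_k\|x-w_k\|\ge\|z\|.$$
Hence $w_k\to x-z$ in norm and $x-z\in P_S^J(x)$. Now (ii) follows from Lemma 2.1(iv). Clearly (ii) implies (iii).

Assume (iii). By Theorem 3.1, $X$ is reflexive. Suppose that the Kadec–Klee property fails. Then some sequence $\{z_m\}$ of unit vectors converges weakly to a unit vector $u$ and has no norm convergent subsequence. Choose $x^*$ with $\|x^*\|=\langle x^*,u\rangle=1$. After discarding finitely many terms and rescaling, we have $\langle x^*,z_m\rangle=1$ and $\|z_m\|\to1$.

Take $0\ne v\in\ker x^*$ and put $E:=\operatorname{span}\{u,v\}$. Since $E$ is finite-dimensional, the image of $\{z_m\}$ in $X/E$ has no convergent subsequence. Passing to a subsequence, we may assume that the mutual distances of the planes $-z_m+E$ are bounded away from zero. Define
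$$\Gamma_m(t):=u-z_m+tv-\frac{e^{-t}}m\,u,\qquad S:=\bigcup_m\Gamma_m(\mathbb R).$$
Each curve is a closed graph in its plane, so $S$ is closed.

Since $x^*<0$ on $S$, we have $d_S\ge x^*$ on $X$. Also $\|u-\Gamma_m(0)\|\to1$. Hence $d_S(u)=1=\langle x^*,u\rangle$, and so $x^*\in\hat\partial d_S(u)$.

Each $p\in\hat\partial_\varepsilon\delta_S(\Gamma_m(t))$ satisfies $|\langle p,\Gamma_m'(t)\rangle|\le\varepsilon\|\Gamma_m'(t)\|$. A sequence in $S$ converging to $\Gamma_m(t)$ is eventually of the form $\Gamma_m(t_k)$ with $t_k\to t$, and weak\* convergent sequences are bounded. Therefore every element of $N(\Gamma_m(t);S)$ annihilates $\Gamma_m'(t)$. But $\langle x^*,\Gamma_m'(t)\rangle=e^{-t}/m>0$. Thus $x^*$ is not a limiting normal to $S$ at any point, which contradicts (iii). $\square$
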